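\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{When Do Recursive Ensembles Boost?\\
Fibonacci Barriers, a Phase Diagram,\\ and Iterated-Logarithm Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which second-order ensembles
$F_{t+1}=\beta F_t+\gamma F_{t-1}+\eta_t h_t$ turn weak classifiers into
strong ones. \citet{Fokoue} proposed the Fibonacci case $\beta=\gamma=1$ as a
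counterpart of AdaBoost with memory, and based its analysis on the condition
that the spectral radius $\rho$ be less than one. We allow arbitrary real step
sizes, chosen after each weak classifier has been seen.

For the exponential loss we obtain the complete phase diagram. A recursion with
real characteristic roots boosts exactly when $\rho=1$ and $\beta\ne0$. A
recursion with non-real roots $\rho e^{\pm i\omega}$ boosts exactly when
$\rho\le1$ and $\omega/\pi$ is irrational. Every other recursion has a positive
floor on its worst-case training error, however small the weak learner's
permitted error. When $\rho<1$ and $\omega$ is Diophantine, the optimal error
after $T$ rounds is $\exp(-\Theta(\log^*T))$, where $\log^*$ is the iterated
logarithm.

For Fibonacci boosting the obstruction extends to convex margin losses in
general. On a weighted sample of bounded size, no step sizes and no number of
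rounds can multiply the weak learner's advantage over random guessing by more
than an absolute constant.
\end{abstract}

\tableofcontents

\section{Introduction and Position in the Literature}

Boosting began with the discovery that classifiers slightly better than chance
can be combined into a classifier of arbitrarily small error
\citep{Schapire,Freund}. AdaBoost \citep{FS} does this by a first-order update,
and its training error falls exponentially with the number of rounds, whichever
weak classifiers it is handed. Gradient boosting \citep{Friedman} carries the
same update to other losses.

\citet{Fokoue} replaces this update by the second-order recursion
\begin{equation}\label{eq:rec}
F_{t+1}=\beta F_t+\gamma F_{t-1}+\eta_t h_t\quad(t\ge0),\qquad F_{-1}=F_0=0,
\end{equation}
in which $h_t$ is trained on the pseudo-residuals of $F_t$. We ask how much of
the guarantee of AdaBoost can be recovered for~\eqref{eq:rec} by the best
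possible choice of the step sizes $\eta_t$.

\subsection{Position of the Present Paper}

Three lines of work are closest to ours.
\begin{itemize}
\item \textbf{Recursive ensembles.} Theorem~4.1 of \citet{Fokoue} asserts
convergence to a regularized risk minimizer when $\rho<1$, and Corollary~4.3
there extends the assertion to Fibonacci boosting with golden-ratio steps. We do
not use these statements. Indeed, the hypotheses of that theorem force
$F_t\to0$, because they make $F_t$ the convolution of a summable sequence with
a sequence tending to zero. Our lower bounds limit what any change of schedule
could achieve.

\item \textbf{Boosting with momentum.} \citet{BCR} add Nesterov momentum to
gradient boosting. \citet{LKPM} point out that the errors of weak learners
accumulate in the momentum term, and they correct the residuals to obtain an
accelerated rate. These works study particular algorithms. Our lower bounds
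hold for all step sizes.

\item \textbf{Limits of boosting.} \citet{Freund} uses independent noisy copies
of the label to show that exponential decay of the error is the best possible
for voting methods. \citet{DH} ask which loss functions yield boosting
algorithms under the first-order update. We ask the corresponding question
about the recursion.
\end{itemize}

We borrow Freund's noisy copies, the potential argument of \citet{FS}, and the
move-to-front rule for self-organizing lists \citep[see][]{ST}. We know of no
earlier classification of the recursions that boost.

\subsection{From Stability to Amplification}

The sign of $F_t$ is unchanged by rescaling, so one might expect the step sizes
to absorb any growth or decay in~\eqref{eq:rec}. However, the pseudo-residuals
depend on the scale. A weak learner is forced to reveal a new classifier only
when the classifiers already revealed all carry weights of moderate size.
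Boosting therefore requires many weights to be moderate at the same moments.
Real exponential growth or decay prevents this. An irrational rotation can
offset decay, though only at very rare moments.

\subsection{Contributions}

\begin{enumerate}
\item We decide, for every real pair $(\beta,\gamma)$, whether \eqref{eq:rec}
boosts under the exponential loss (Theorem~\ref{thm:phase}). We do the same for
recursions of any order with a dominant root (Proposition~\ref{prop:high}).
\item We prove that the optimal error of almost every stable oscillating
recursion is $\exp(-\Theta(\log^*T))$ (Theorem~\ref{thm:star}).
\item We show that Fibonacci boosting amplifies the weak learner's advantage by
at most a constant factor, for every convex margin loss that decreases at the
origin (Theorem~\ref{thm:fib}).
\end{enumerate}

\subsection{Organization of the Paper}

Section~2 fixes the model. Section~3 describes one step-size rule and two
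adversarial weak learners. Sections~4 and~5 state the results, Section~6 works
through examples, and Section~7 closes with the scope of the theory. Complete
proofs are in the appendices.

\section{Recursive Ensembles of Weak Classifiers}

\subsection{Problem Setup and Notation}

A \emph{sample} is a finite set of points with labels $y\in\{\pm1\}$ and
positive weights summing to one. We write $P$ and $\E$ for probability and
expectation under these weights. Rational weights amount to repeated points.
Base classifiers $h_t$ take values in $\{\pm1\}$. Put
\[
\sigma_t=yh_t,\qquad u_t=yF_t,\qquad
\err(F_t)=P(u_t<0)+\tfrac12P(u_t=0).
\]
We specify $h_t$ through $\sigma_t$, so the labels play no further role.

The loss is $\ell(u_t)$ with $\ell:\mathbb R\to\mathbb R$ convex. Let
$w=-\ell'$, with a fixed choice of subgradient at kinks. Then $w$ is
nonincreasing, and the pseudo-residual is $y\,w(u_t)$. We assume $w(0)>0$.

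\subsection{The Weak-Learning Condition}

Fix $\varepsilon\in(0,\frac12)$, and call $\theta=1-2\varepsilon$ the
\emph{edge}. The classifier $h_t$ is \emph{admissible} if
\begin{equation}\label{eq:weak}
\E[w(u_t)\sigma_t]\ \ge\ \theta\,\E|w(u_t)|.
\end{equation}
For the exponential loss $\ell(u)=e^{-u}$ this is the usual requirement
$D_t(\sigma_t=-1)\le\varepsilon$, where $D_t\propto e^{-u_t}P$. The loss is
exponential throughout, except in Theorem~\ref{thm:fib}(ii).

A \emph{weak learner} returns an admissible classifier in each round and may
use the history of the run. A \emph{step rule} then chooses
$\eta_t\in\mathbb R$, knowing $\varepsilon$, the horizon, the sample, and
$h_0,\dots,h_t$.

\begin{remark}\label{rem:rkhs}
On a sample of $n$ points, take the kernel $K(x,x')=\mathbf 1\{x=x'\}$. Then
$\|h_t\|_{\mathcal H}=\sqrt n$, and the gradient of the empirical risk has norm
at most $\E|w(u_t)|$. Hence every weak learner in our sense satisfies
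assumptions (A3) and (A4) of \citet{Fokoue}, the latter with $c=\theta$.
\end{remark}

\subsection{Spectral Quantities}

Let $\lambda,\mu$ be the roots of $z^2-\beta z-\gamma$, ordered so that
$\rho=|\lambda|\ge|\mu|$. Define $g(0)=0$, $g(1)=1$ and
$g(j+1)=\beta g(j)+\gamma g(j-1)$. Thus $g(j)=(\lambda^j-\mu^j)/(\lambda-\mu)$
for distinct roots, and $g(j)=j\lambda^{j-1}$ for a double root. Unrolling
\eqref{eq:rec} gives
\[
u_t=\sum_{k<t}c_k(t)\,\sigma_k,\qquad c_k(t)=\eta_k\,g(t-k).
\]
A \emph{free solution} is a sequence with
$x_{j+1}=\beta x_j+\gamma x_{j-1}$ and arbitrary first two terms.

\subsection{The Optimal Training Error}

\begin{definition}
The optimal error within $T$ rounds is
\[
\mathcal E_T(\varepsilon)=\inf_{\text{step rules}}\
\sup_{\text{samples, weak learners}}\ \min_{t\le T}\ \err(F_t).
\]
The recursion \emph{boosts} if $\mathcal E_T(\varepsilon)\to0$ for every
$\varepsilon\in(0,\frac12)$. It \emph{stalls} if
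$\inf_T\mathcal E_T(\varepsilon)>0$ for every $\varepsilon\in(0,\frac12)$.
\end{definition}

In each of our lower bounds, $h_t$ is determined by $\eta_0,\dots,\eta_{t-1}$,
and the bound holds for every real sequence $(\eta_t)$. The bounds therefore
also cover randomized step rules and rules that know the weak learner.

\section{Algorithms for the Booster and for the Weak Learner}

\subsection{Algorithm 1: Ladder Boosting}

The booster looks for times at which the recursion resembles a running sum. Fix
$\tau>0$ with $\varepsilon'=e^{2\tau}\varepsilon<\frac12$, and put
$\alpha'=\frac12\log\frac{1-\varepsilon'}{\varepsilon'}$ and
$\iota=\tau/\alpha'$. A \emph{ladder of height $N$} consists of integers
$0\le t_0<\dots<t_N$ and reals $b_0,\dots,b_{N-1}$ such that
\begin{equation}\label{eq:ladder}
\sum_{k<j}\big|b_k\,g(t_j-t_k)-1\big|\le\iota\qquad(1\le j\le N).
\end{equation}

\begin{algorithm}[H]
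\caption{Ladder Boosting}\label{alg:ladder}
\begin{algorithmic}[1]
\STATE Use $\eta_{t_k}=\alpha' b_k$ for $k<N$, and $\eta_t=0$ in all other rounds.
\STATE \textbf{Output:} $F_{t_N}$.
\end{algorithmic}
\end{algorithm}

The resulting error is exponentially small in $N$ (Lemma~\ref{lem:ladder}).

\subsection{Algorithm 2: The Move-to-Front Learner}

Define $\alpha$ by $\tanh\alpha=\theta$, and put
\[
q=\frac{\varepsilon^3}{\varepsilon^3+(1-\varepsilon)^3},\qquad
W=(2\alpha,4\alpha),
\]
so that $1-2q=\tanh3\alpha$. The sample is $\{\pm1\}^d$, with independent
coordinates $\xi_1,\dots,\xi_d$, each equal to $-1$ with probability $q$. The
learner returns only signed coordinates, so $u_t=\sum_iC_i(t)\xi_i$ for some
numbers $C_i(t)$. It keeps the coordinates in a list.

\begin{algorithm}[H]
\caption{Move-to-Front Learner, round $t$}\label{alg:mtf}
\begin{algorithmic}[1]
\STATE Find the first $i$ in the list with $C_i(t)\notin W$, and move it to the front.
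\STATE Return $\sigma_t=\xi_i$ if $C_i(t)\le2\alpha$, and $\sigma_t=-\xi_i$ if $C_i(t)\ge4\alpha$.
\end{algorithmic}
\end{algorithm}

The search always succeeds if every free solution visits $W$ fewer than $d$
times (Lemma~\ref{lem:mtf}).

\subsection{Algorithm 3: Noisy Families}

When free solutions can visit $W$ many times, the learner adds noise, so that
large steps cannot cancel one another. Let $p=\varepsilon/6$. The sample is a
cube with independent coordinates, each equal to $-1$ with probability $p$.
These are finitely many \emph{seeds} $\xi_i$ and one \emph{noise bit} $\zeta_t$
for each round $t<T$. Each round will be assigned to the \emph{family} of one
seed. For a family with seed $\xi$ and set of rounds $I$, write
\[
U^k(t)=\sum_{j\in I,\ j<k}c_j(t)\sigma_j\quad(k\le t),\qquad U(t)=U^t(t).
\]
At time $t$ the family is \emph{small} if $\E e^{|U(t)|}\le2$, \emph{large} if
$\E e^{|U(t)|}\ge p^{-2}$, and \emph{blocked} otherwise. An unused family is
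small.

\begin{algorithm}[H]
\caption{Noisy Families, round $t$}\label{alg:fam}
\begin{algorithmic}[1]
\STATE Assign round $t$ to a family that is not blocked.
\STATE If it is small, let $\psi_t=\xi$. If it is large, let $\psi_t=-\sgn U(t)$, with $\psi_t=\xi$ where $U(t)=0$.
\STATE Return $\sigma_t=\zeta_t\psi_t$.
\end{algorithmic}
\end{algorithm}

The returned classifier is admissible (Lemma~\ref{lem:fam}). Each application
specifies which family to use in the first line.

\section{Boosting Theory for Recursive Ensembles}

Our main result covers the whole $(\beta,\gamma)$-plane.

\begin{theorem}[Phase diagram]\label{thm:phase}
Under the exponential loss, the recursion \eqref{eq:rec} boosts in each of the
following two cases:
\begin{enumerate}
\item[(a)] the roots are real, $\rho=1$, and $\beta\neq0$;
\item[(b)] the roots are $\rho e^{\pm i\omega}$ with $0<\rho\le1$ and
$\omega/\pi$ irrational.
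\end{enumerate}
In every other case it stalls.
\end{theorem}

\begin{proof}[Proof outline]
In cases (a) and (b) we construct ladders of every height. In the other cases
we construct a weak learner whose classifiers are all odd functions of a
bounded number of noisy copies of the label. No linear combination of them can
beat the majority vote of those copies. See Appendix~\ref{app:phase}.
\end{proof}

\subsection{The Optimal Rate in the Stable Region}

Let $\log^*T$ be the number of times the logarithm must be applied to $T$ to
reach a value at most one. Call $\omega$ \emph{Diophantine} if there are
$c,\nu>0$ with
\begin{equation}\label{eq:dio}
|\sin j\omega|\ge c\,j^{-\nu}\qquad(j\ge1).
\end{equation}
Almost every $\omega$ is Diophantine, by the Borel--Cantelli lemma.

\begin{theorem}[Iterated-logarithm rate]\label{thm:star}
Let the roots be $\rho e^{\pm i\omega}$, with $0<\rho<1$ and $\omega$
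Diophantine. For every $\varepsilon\in(0,\frac12)$ there is
$C=C(\beta,\gamma,\varepsilon)$ such that, for all $T\ge1$,
\[
C^{-1}e^{-C\log^*T}\ \le\ \mathcal E_T(\varepsilon)\ \le\ C\,e^{-(\log^*T)/C}.
\]
The upper bound is attained by nonnegative steps fixed in advance.
\end{theorem}

\begin{proof}[Proof outline]
To offset the decay over one gap of a ladder, the preceding gap must hit an
exponentially small arc of phases. The gaps therefore form a tower of
exponentials. Conversely, a family abandoned $a$ rounds ago still matters only
if it was used for exponentially many rounds in $a$. See
Appendix~\ref{app:star}.
\end{proof}

Thus the number of rounds needed to reach error $\delta$ is a tower of
exponentials of height $\Theta(\log(1/\delta))$. AdaBoost needs
$O(\log(1/\delta))$ rounds.

\subsection{Tribonacci and Higher Orders}

The definitions of Section~2 extend to
$F_{t+1}=\sum_{k<m}\beta_kF_{t-k}+\eta_th_t$ with zero initial values, where
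$g$ is now the impulse response of this recursion.

\begin{proposition}[Recursions with a dominant root]\label{prop:high}
Suppose that the characteristic polynomial has a simple root $\lambda\ne0$
whose modulus exceeds that of every other root. Then the recursion boosts if
$|\lambda|=1$ and stalls otherwise. In particular, tribonacci boosting stalls.
\end{proposition}

\section{Lower Bounds for Fibonacci Boosting}

For the Fibonacci recursion, one small sample works for all horizons at once.

\begin{theorem}[Bounded amplification]\label{thm:fib}
Let $\beta=\gamma=1$, $\varepsilon\in(0,\frac12)$ and $\theta=1-2\varepsilon$.
\begin{enumerate}
\item[(i)] (\textbf{Exponential loss}) There are a sample of $32$ points and a
weak learner such that, for all real steps and all $t$,
\[
\err(F_t)\ \ge\ \max\Big\{\varepsilon^9,\ \frac12-\frac{45}{16}\,\theta\Big\}.
\]
\item[(ii)] (\textbf{Convex losses}) There is an absolute constant $K$ with the
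following property. For every convex loss with $w(0)>0$, there are a sample of
at most $K$ points and a weak learner such that, for all real steps and all $t$,
\[
\err(F_t)\ \ge\ \tfrac12-K\theta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
For (i), a real Fibonacci sequence visits $W$ at most four times. For (ii), once
the margins are noticeable, the learner returns classifiers of accuracy exactly
$\frac12$ on most of the sample, at an angle of at least $45^\circ$ to the
current state. One step can then shrink the margins by a factor of at most
$\sqrt2$, while the recursion expands them by the golden ratio
$\varphi>\sqrt2$. See Appendix~\ref{app:fib}.
\end{proof}

The first weak classifier alone has error at most $\frac12-\frac\theta2$, so
the order of the advantage in Theorem~\ref{thm:fib} is exact. Moreover, for a
differentiable loss and the kernel of Remark~\ref{rem:rkhs}, every
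Tikhonov-regularized risk minimizer has positive margin at every point. When
$K\theta<\frac12$, no schedule makes Fibonacci boosting converge to such a
minimizer on this example.

\section{Worked Examples}

Theorem~\ref{thm:star} applies to all algebraic $(\beta,\gamma)$ in case (b)
with $\rho<1$. This follows from a standard consequence of Baker's theory
\citep{BW}: if $z$ is algebraic, $|z|=1$, and $z$ is not a root of unity, then
$|z^j-1|\ge cj^{-\nu}$ for some $c,\nu>0$ and all $j\ge1$. Take
$z=\lambda/\mu=e^{2i\omega}$.

For rational coefficients with non-real roots, the number
$2\cos2\omega=\beta^2/|\gamma|-2$ is rational. If $\omega/\pi$ is rational, it is
also an algebraic integer. Hence $\omega/\pi$ is rational exactly when
$\beta^2/|\gamma|\in\{0,1,2,3\}$. The line $\beta=1$ already shows three kinds
of behavior.

\begin{center}
\begin{tabular}{lll}
\hline
$\gamma$ & roots & $\mathcal E_T(\varepsilon)$\\
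\hline
$1$ (Fibonacci) & $\varphi,\ -1/\varphi$ & bounded away from zero\\
$0$ (AdaBoost) & $1,\ 0$ & $e^{-\Omega(T)}$\\
$-1/5$ & $(1\pm\sqrt{1/5})/2$ & bounded away from zero\\
$-1/2$ & $(1\pm i)/2$ & bounded away from zero\\
$-3/5$ & $(1\pm i\sqrt{7/5})/2$ & $e^{-\Theta(\log^*T)}$\\
$-1$ & $e^{\pm i\pi/3}$ & bounded away from zero\\
\hline
\end{tabular}
\end{center}

\section{Coda: Memory, Scale, and Arithmetic}

Memory in itself does not obstruct boosting. The heavy-ball recursion, with
roots $1$ and $\mu\in(-1,1)$, has evenly spaced ladders and so keeps an
exponential rate. The obstruction comes from growth, decay, or resonance, each
of which lets the weak learner reuse information it has already revealed.

Our results concern constant coefficients and worst-case weak learners. They do
not predict the behavior of a particular learner, such as a regression tree.
The lower bounds based on Algorithm~\ref{alg:fam} use samples of size
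exponential in the horizon. They rule out guarantees that, like AdaBoost's, are
independent of the sample size. We have not determined the optimal rate for a
double root $\pm1$, for irrational angles with $\rho=1$, or for irrational
angles that are not Diophantine. The full phase diagram for the logistic loss
also remains open.

\begin{thebibliography}{99}

\bibitem[Baker and W\"ustholz(1993)]{BW}
Baker, A. and W\"ustholz, G. (1993). Logarithmic forms and group varieties.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 442:19--62.

\bibitem[Biau et~al.(2019)]{BCR}
Biau, G., Cadre, B., and Rouvi\`ere, L. (2019). Accelerated gradient boosting.
\emph{Machine Learning}, 108:971--992.

\bibitem[Duffy and Helmbold(1999)]{DH}
Duffy, N. and Helmbold, D. (1999). Potential boosters? In \emph{Advances in
Neural Information Processing Systems 12}.

\bibitem[Fokou\'e(2026)]{Fokoue}
Fokou\'e, E. (2026). Fibonacci-driven recursive ensembles: Algorithms,
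convergence, and learning dynamics. arXiv:2601.01055.

\bibitem[Freund(1995)]{Freund}
Freund, Y. (1995). Boosting a weak learning algorithm by majority.
\emph{Information and Computation}, 121:256--285.

\bibitem[Freund and Schapire(1997)]{FS}
Freund, Y. and Schapire, R.~E. (1997). A decision-theoretic generalization of
on-line learning and an application to boosting. \emph{Journal of Computer and
System Sciences}, 55:119--139.

\bibitem[Friedman(2001)]{Friedman}
Friedman, J.~H. (2001). Greedy function approximation: A gradient boosting
machine. \emph{Annals of Statistics}, 29:1189--1232.

\bibitem[Lu et~al.(2020)]{LKPM}
Lu, H., Karimireddy, S.~P., Ponomareva, N., and Mirrokni, V. (2020).
Accelerating gradient boosting machines. In \emph{Proceedings of AISTATS}.

\bibitem[Schapire(1990)]{Schapire}
Schapire, R.~E. (1990). The strength of weak learnability. \emph{Machine
Learning}, 5:197--227.

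\bibitem[Sleator and Tarjan(1985)]{ST}
Sleator, D.~D. and Tarjan, R.~E. (1985). Amortized efficiency of list update
and paging rules. \emph{Communications of the ACM}, 28:202--208.

\end{thebibliography}

\appendix

\section{Complete Proofs of the Main Results}

The lemmas used here are proved in Appendix~\ref{app:lemmas}, independently of
this appendix. For a real or complex random variable $X$ on the sample we use
the Orlicz norm
\[
\|X\|=\inf\{a>0:\E e^{|X|/a}\le2\}.
\]
It satisfies $\|X\|\le2\max|X|$, and a family is small exactly when
$\|U(t)\|\le1$. We put $\Lambda=3\log(1/p)>1$.

\subsection{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

\begin{proof}
Parts 1 and 2 construct ladders of every height, which suffices for boosting by
Lemma~\ref{lem:ladder}. Parts 3--5 cover all remaining pairs $(\beta,\gamma)$.

\paragraph{Part 1: Ladders when $\rho=1$.}
If $\lambda=\pm1$ and $|\mu|<1$, take $t_j=jD$ with $D$ even, and
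$b_k=\lambda-\mu$. The sum in \eqref{eq:ladder} is at most $\mu^D/(1-\mu^D)$,
which is below $\iota$ for large $D$.

For the other two cases fix an integer $B\ge2$ with $1/(B-1)<\iota$. If
$\lambda=\mu=\pm1$, take $t_j=2(B^N-B^{N-j})$ and $b_k=\lambda/(2B^{N-k})$. Then
$b_kg(t_j-t_k)=1-B^{k-j}$, and \eqref{eq:ladder} follows.

If the roots are $e^{\pm i\omega}$ with $\omega/\pi$ irrational, then
$g(j)=\sin(j\omega)/\sin\omega$. Put $\phi_j=-\delta B^{-j}$. As $\delta\to0$,
\[
\delta^{-1}B^k\sin(\phi_j-\phi_k)\longrightarrow1-B^{k-j}.
\]
Every tail of the sequence $(t\omega)$ is dense modulo $2\pi$. Fix a small
$\delta$, and then choose increasing $t_j$ with $t_j\omega$ sufficiently close
to $\phi_j$ modulo $2\pi$. This gives \eqref{eq:ladder} with
$b_k=\delta^{-1}B^k\sin\omega$.

\paragraph{Part 2: Ladders when $\rho<1$ and $\omega/\pi$ is irrational.}
Take $\omega\in(0,\pi)$, so that $g(j)=\rho^{j-1}\sin(j\omega)/\sin\omega$. Fix
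$0<\delta\le\min\{1/10,\iota/(3N)\}$ and set $x_N=\delta$. For
$j=N,N-1,\dots,1$ in turn, let $d_j$ be the least positive integer with
\begin{equation}\label{eq:gaps}
\rho^{d_j}\le\delta,\qquad d_j\omega\in[x_j,(1+\delta)x_j]\pmod{2\pi},
\end{equation}
and set $x_{j-1}=\rho^{d_j}x_j$. Such an integer exists by density. Let $t_0=0$
and $t_j=d_1+\dots+d_j$. Then $x_j=\delta\rho^{t_N-t_j}$.

Since $x_{i-1}\le\delta x_i$, for $k<j$ the angle $(t_j-t_k)\omega$ lies in
$[x_j,\frac{1+\delta}{1-\delta}x_j]$ modulo $2\pi$. Its sine is therefore
$x_j(1+\vartheta_{jk})$ with $|\vartheta_{jk}|\le3\delta$, and
\[
g(t_j-t_k)=\frac{\delta\,\rho^{t_N-t_k-1}}{\sin\omega}\,(1+\vartheta_{jk}).
\]
The fraction is positive and does not depend on $j$. Let $b_k$ be its
reciprocal. The sum in \eqref{eq:ladder} is then at most $3N\delta\le\iota$.

\paragraph{Part 3: Resonant roots.}
Suppose the roots are non-real with $\omega/\pi$ rational, or are $1$ and $-1$.
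The latter is the only real case with $\rho=1$ and $\beta=0$. Then
$\lambda\ne\mu$ and $\lambda^N=\mu^N$ for some $N\ge1$, so $g$ vanishes on the
multiples of $N$.

Take independent signs $\xi_0,\dots,\xi_{N-1}$, each equal to $-1$ with
probability $\varepsilon$, and return $\sigma_t=\xi_{t\bmod N}$. This coordinate
has coefficient zero in $u_t$, so its error under $D_t$ is exactly
$\varepsilon$. Lemma~\ref{lem:odd} gives $\err(F_t)\ge\varepsilon^N$ for all $t$.

\paragraph{Part 4: Real roots with $\rho<1$.}
By Lemma~\ref{lem:visits}(i), free solutions visit $W$ at most $M$ times, for
some finite $M$. Run Algorithm~\ref{alg:mtf} with $d=M+1$.
Lemmas~\ref{lem:mtf} and~\ref{lem:odd} give $\err(F_t)\ge q^{M+1}$ for all $t$.

\paragraph{Part 5: Arbitrary roots with $\rho>1$.}
Choose $N$ so large that
\begin{equation}\label{eq:N}
\rho^j\ge6\Lambda j\quad(j\ge N),\qquad
72\Lambda^2\sum_{a\ge N}a^2\rho^{-a}\le1 .
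\end{equation}
Run Algorithm~\ref{alg:fam} with three families for each residue class modulo
$N$. Assign each round to the first family of its class that is not blocked.

We claim that, among the rounds of one class, there is at most one at which the
first two families are both blocked. The third family is then still unused when
it is needed, so the learner never fails. Every $u_t$ is odd in the $3N$ seeds,
and Lemma~\ref{lem:odd} gives $\err(F_t)\ge p^{3N}$, whatever the horizon.

To prove the claim, suppose both families are blocked at two rounds $t$ and
$t+b$ of the class, so $b\ge N$. Write $U_1,U_2$ for their margins. Let $k<t$ be
any round of the second family, and put $a=t-k\ge N$. The first family is
blocked at $k$, $t$ and $t+b$. By Lemma~\ref{lem:fam}, the free solution
$x(s)=U_1^k(s)$, $s\ge k$, satisfies
\begin{equation}\label{eq:three}
\|x(k)\|>1,\qquad\|x(t)\|\le3\Lambda a,\qquad\|x(t+b)\|\le3\Lambda(a+b).
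\end{equation}
Put $R=g(a+b)-\lambda^bg(a)=\mu^ag(b)$. Every free solution satisfies
\begin{equation}\label{eq:id}
R\,\big(\lambda^ax(k)-x(t)\big)=g(a)\big(\lambda^bx(t)-x(t+b)\big).
\end{equation}
Indeed, both sides vanish for $x(s)=\lambda^{s-k}$, and both equal
$\mu^ag(a)g(b)(\lambda-\mu)$ for $x(s)=\mu^{s-k}$. This proves \eqref{eq:id} for
distinct roots. For fixed $x(k)$ and $x(k+1)$ it is a polynomial identity in
$\lambda,\mu$, so it also holds for a double root.

Take norms in \eqref{eq:id}. By \eqref{eq:N} and \eqref{eq:three},
\[
\tfrac12\rho^a|R|\le3\Lambda\,(a\rho^b+a+b)\,|g(a)|\le9\Lambda a\rho^b|g(a)|.
\]
Multiply by $|\eta_k|$. The second family is blocked at $t$, so
$|c_k(t)|\le\Lambda a$ by Lemma~\ref{lem:fam}. Hence
\[
|c_k(t+b)-\lambda^bc_k(t)|\le18\Lambda^2a^2\rho^{b-a}.
\]
Summing over the rounds $k<t$ of the second family and using \eqref{eq:N}, we
obtain
\begin{equation}\label{eq:close}
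\|U_2^t(t+b)-\lambda^bU_2(t)\|\le\tfrac12\rho^b .
\end{equation}
Since $\|U_2(t)\|>1$, it follows that
$\|U_2^t(t+b)\|>\frac12\rho^b\ge3\Lambda b$. This contradicts
Lemma~\ref{lem:fam} at time $t+b$ and proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}\label{app:star}

\begin{proof}
Constants $C$ depend only on $(\beta,\gamma,\varepsilon)$ and may change from
line to line.

\paragraph{Step 1: Upper bound.}
Consider a closed arc of length $L\le1$. By Dirichlet's approximation theorem,
some integer $1\le m\le\lceil2\pi/L\rceil$ has $m\omega$ within distance $L$ of
$2\pi\mathbb Z$. By \eqref{eq:dio}, that distance is at least $cm^{-\nu}$.
Starting from any integer and advancing in steps of $m$, we therefore reach an
integer $d$ with $d\omega$ in the arc after advancing by at most $CL^{-\nu-1}$.

Apply this to the ladder of Part~2 above, with $\delta=\delta_0/N$ for a small
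constant $\delta_0$. Put $X_j=1/x_j\ge1/\delta$. The arc in \eqref{eq:gaps} has
length $\delta x_j\ge X_j^{-2}$, and the condition $\rho^{d}\le\delta$ holds for
all $d\ge C\log X_j$. Hence $d_j\le CX_j^{2\nu+2}$. If $\delta_0$ is small
enough, then
\[
X_{j-1}=\rho^{-d_j}X_j\le\exp(\exp X_j).
\]
Also $t_N\le C\log X_0$, because $x_0=\delta\rho^{t_N}$. Therefore
\[
\log^*t_N\le2N+\log^*(N/\delta_0)+C\le3N+C .
\]
A ladder of height at least $\frac13\log^*T-C$ thus fits within $T$ rounds, and
its $b_k$ are positive. Lemma~\ref{lem:ladder} gives the upper bound.

\paragraph{Step 2: A floor for the exponential loss.}
Run Algorithm~\ref{alg:fam} with $T$ seeds. Use one family until it is blocked,
then abandon it and start an unused one. Family $i$ receives an interval of
rounds $[s_i,s_{i+1})$.

Fix $t<T$. The families are independent, so
$Z_t:=\E e^{-u_t}=\prod_i\E e^{-U_i(t)}$. By Lemma~\ref{lem:fam}, each factor is
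at least $p$. Unused families contribute a factor of one.

For a family abandoned by time $t$, let $L_i=s_{i+1}-s_i$ be its length and
$a_i=t-s_{i+1}$ its age. If $k$ is one of its rounds, \eqref{eq:dio} gives
$|g(t-k)|\le CL_i^\nu\rho^{a_i}|g(s_{i+1}-k)|$. The family was blocked at
$s_{i+1}$, so Lemma~\ref{lem:fam} yields
\[
\max|U_i(t)|\le CL_i^{\nu+1}\rho^{a_i}.
\]
Call the family \emph{long} if $L_i^{\nu+1}>\rho^{-a_i/2}$. The ages are
distinct nonnegative integers. The abandoned families that are not long
therefore contribute together a factor of at least
$\exp(-C\sum_{a\ge0}\rho^{a/2})$.

If family $i$ is long and $i'<i$, then
\[
a_{i'}\ge a_i+L_i\ge\max\{a_i+1,\ e^{\kappa a_i}\},\qquad
\kappa=\frac{\log(1/\rho)}{2\nu+2}.
\]
List the long families by increasing age. After a bounded number of entries,
advancing two places replaces an age $a$ by at least
$\exp(\kappa e^{\kappa a})\ge e^a$. All ages are below $T$, so there are at most
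$2\log^*T+C$ long families. Including the family in current use, we get
\[
Z_t\ \ge\ z:=C^{-1}p^{\,2\log^*T}\qquad(t<T),
\]
where $z\le1$ does not depend on the steps.

\paragraph{Step 3: From loss to error.}
Adjoin two points, each of weight $pz$, and renormalize. On the original points
the learner acts as in Step~2. On the two new points it gives $\sigma_t$
opposite signs, with $+1$ at a point of smaller margin. Their margins then
always sum to zero, and the point receiving $-1$ has nonnegative margin.

Before normalization, the $e^{-u_t}$-weight of the mistakes is at most
$5pZ_t+pz\le\varepsilon Z_t$, by Lemma~\ref{lem:fam}. The total weight is at
least $Z_t$, so every classifier is admissible. At each time, one of the new
points is misclassified or both have margin zero. Hence
$\err(F_t)\ge pz/(1+2pz)$ for all $t\le T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:high}}

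\begin{proof}
The root $\lambda$ is real; put $\rho=|\lambda|$. The generating function of $g$
is $z/(1-\sum_k\beta_kz^{k+1})$. Its unique pole of least modulus is the simple
pole $1/\lambda$. Thus $g(j)=\kappa\lambda^j(1+O(r^j))$ for some $\kappa\ne0$ and
$0<r<1$. If $\rho=1$, then $t_j=jD$ and $b_k=1/\kappa$ form a ladder for large
even $D$.

Let $\rho\ne1$. For all large $a$ and all $b\ge0$,
\[
|g(a+b)-\lambda^bg(a)|\le Cr^a\rho^b|g(a)|.
\]
Run Algorithm~\ref{alg:fam} with separate families for each residue class modulo
a large $N$. If a family is blocked at a round $t$ of its class, then
Lemma~\ref{lem:fam} gives
\[
\|U^t(t+b)-\lambda^bU(t)\|\le2C\Lambda\rho^b\sum_{a\ge N}ar^a\le\tfrac12\rho^b .
\]
For $\rho>1$ this is \eqref{eq:close}, and the learner of Part~5 works
unchanged.

For $\rho<1$ it gives $\|U^t(t+b)\|\le(\Lambda+1)\rho^b\le1$ for all $b\ge N$,
when $N$ is large. So a family that is set aside when blocked is small at every
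later round of its class, until it is used again. Take two families per class,
and switch to the other one whenever the current one is blocked. The learner
never fails, and Lemma~\ref{lem:odd} gives $\err(F_t)\ge p^{2N}$.

For the tribonacci recursion, the roots of $z^3-z^2-z-1$ are $1.839\ldots$ and a
conjugate pair inside the unit disc.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fib}}\label{app:fib}

\begin{proof}[Proof of (i)]
By Lemmas~\ref{lem:mtf} and~\ref{lem:visits}(ii), Algorithm~\ref{alg:mtf} runs
forever with $d=5$. Lemma~\ref{lem:odd} gives $\err(F_t)\ge f(q)$, where
$f(q)=10q^3-15q^4+6q^5$ is the error of the majority of five. That majority
errs whenever the first three signs do, so $f(q)\ge q^3\ge\varepsilon^9$. The
other bound follows from $f(\frac12)=\frac12$, from
$f'(x)=30x^2(1-x)^2\le\frac{15}8$ on $[0,1]$, and from
$\frac12-q=\frac12\tanh3\alpha\le\frac32\theta$.
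\end{proof}

\begin{proof}[Proof of (ii)]
Rescale the loss so that $w(0)=1$. Let $L$ be the absolute constant found in
Step~4. We may assume $(72+4L)\theta<1$, since otherwise the bound is trivial
for large $K$.

\paragraph{Step 1: The sample.}
A \emph{block} consists of sixteen equally weighted points $(i,\pm)$,
$1\le i\le8$. The sample has one helper point of weight $72\theta$, $L$ spare
blocks of weight $4\theta$ each, and a main block carrying the remaining weight.

In round $t$ the learner picks $\mathbf e_t\in\{\pm1\}^8$ and sets
$\sigma_t(i,\pm)=\pm\mathbf e_t(i)$ on every \emph{intact} block. The margins
there are $\pm\mathbf u_t(i)$, where $\mathbf u_t=\sum_{k<t}c_k(t)\mathbf e_k$.
All blocks start intact. The learner may \emph{release} the helper or a spare
block. From that round on it returns $\sigma_t=\sgn w(u_t)$ there, with
$\sgn0=1$. The main block is never released, and its error is always $\frac12$.
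Hence
\[
\err(F_t)\ge\tfrac12\big(1-(72+4L)\theta\big).
\]
It remains to satisfy \eqref{eq:weak} in every round.

The \emph{surplus} of a set of points is its contribution to
$\E[w(u_t)\sigma_t-\theta|w(u_t)|]$. Released points have nonnegative surplus.
For $x\ge0$ let $\Delta(x)=w(-x)-w(x)$, which is nondecreasing with
$\Delta(0)=0$. Put
\[
\mathbf d_t(i)=w(\mathbf u_t(i))-w(-\mathbf u_t(i)),\qquad
\Delta_t=\|\mathbf d_t\|_\infty=\Delta(\|\mathbf u_t\|_\infty).
\]
Since $|w(x)|+|w(-x)|\le2+\Delta(x)$, the surplus per unit weight of an intact
block is at least
\begin{equation}\label{eq:surplus}
\tfrac1{16}\langle\mathbf e_t,\mathbf d_t\rangle-\theta\big(1+\tfrac12\Delta_t\big).
\end{equation}
Call round $t$ \emph{flat} if $\Delta_t<32\theta$. In a flat round, $w\ge\frac12$
on $[-\|\mathbf u_t\|_\infty,\|\mathbf u_t\|_\infty]$. A point with margin in
this interval that receives $+1$ therefore has surplus at least $\frac14$ per
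unit weight. Let
\[
x^*=\sup\{x\ge0:\Delta(x)<32\theta\}\in[0,\infty].
\]

\paragraph{Step 2: The first phase.}
The learner begins with $\mathbf e_t=\mathbf1$ and gives the helper $+1$. Then
$\mathbf u_t=m_t\mathbf1$, where $m_t$ is the helper's margin. Put
$v_t=m_t+m_{t-1}/\varphi$. Let $s$ be the first time with $|v_s|>x^*/3$, or
$s=\infty$ if there is none. The first phase consists of the rounds $t<s$.

From $m_t=v_t-m_{t-1}/\varphi$ we get
\begin{equation}\label{eq:mv}
|m_t|\le\varphi^2\max_{j\le t}|v_j| .
\end{equation}
As $\varphi^2<3$, for $t<s$ either $|m_t|<x^*$ or $m_t=0$. So these rounds are
flat. By \eqref{eq:surplus}, the blocks have total surplus at least
$-16\theta-\frac54\theta\ge-18\theta$. The helper has surplus at least
$18\theta$. Thus \eqref{eq:weak} holds.

\paragraph{Step 3: The second phase.}
At time $s$ the helper is released. For $t\ge s$, let $\Pi_t$ be the orthogonal
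projection of $\mathbb R^8$ onto the span of $\mathbf u_t$ and
$\mathbf u_{t-1}$. Choose $\mathbf e_t$ with
\begin{equation}\label{eq:choice}
\|\Pi_t\mathbf e_t\|_2^2\le4,\qquad
\langle\mathbf e_t,\mathbf d_t\rangle\ge\Delta_t .
\end{equation}
To see that this is possible, let $\mathbf e$ be uniform on $\{\pm1\}^8$. The
mean of $\|\Pi_t\mathbf e\|_2^2$ is at most $2$, so the first condition fails
with probability strictly less than $\frac12$. Also
$|\langle\mathbf e,\mathbf d_t\rangle|\ge\Delta_t$ with probability at least
$\frac12$, as one sees by conditioning on all signs except one at a largest
coordinate of $\mathbf d_t$. Some $\mathbf e$ has both properties, and one of
$\pm\mathbf e$ satisfies \eqref{eq:choice}.

With this choice, \eqref{eq:surplus} is at least $\Delta_t/32-\theta$. This is
nonnegative if the round is not flat. In a flat round the learner releases one
more spare block. That block has surplus at least $\theta$ in this round, which
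covers the deficit of the intact blocks. It remains to show that the second
phase has at most $L$ flat rounds.

\paragraph{Step 4: Escape.}
Fix $t\ge s$, and put $\mathbf y_k=\sum_{j<k}c_j(t)\mathbf e_j$ for
$s\le k\le t$. This is the value at time $t$ of the free solution through
$(\mathbf u_{k-1},\mathbf u_k)$, so it lies in the range of $\Pi_k$. Since
$\mathbf y_{k+1}=\mathbf y_k+c_k(t)\mathbf e_k$, the choice \eqref{eq:choice}
gives, whatever the step,
\[
\|\mathbf y_{k+1}\|_2^2\ge\|\mathbf y_k\|_2^2-\tfrac18\langle\mathbf y_k,\mathbf e_k\rangle^2
\ge\tfrac12\|\mathbf y_k\|_2^2 .
\]
We have $\mathbf y_t=\mathbf u_t$ and $\mathbf y_s=x_{t-s}\mathbf1$, where
$(x_j)$ is the Fibonacci sequence with $x_{-1}=m_{s-1}$ and $x_0=m_s$. Write
$x_j=A\varphi^j+B(-\varphi)^{-j}$. Then $A=\varphi v_s/\sqrt5$, and
$|B|=|m_s-A|\le4|v_s|$ by \eqref{eq:mv}. Consequently
\[
\|\mathbf u_{s+j}\|_\infty\ge2^{-j/2}|x_j|
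\ge2^{-j/2}\Big(\frac{\varphi^{j+1}}{\sqrt5}-4\Big)|v_s| .
\]
Because $\varphi>\sqrt2$, there is an absolute constant $L$ such that the right
side is at least $3|v_s|>x^*$ for all $j\ge L$. No round from $s+L$ onward is
flat.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}[Ladders emulate AdaBoost]\label{lem:ladder}
Against every weak learner, Algorithm~\ref{alg:ladder} achieves
$\err(F_{t_N})\le e^\tau\big(2\sqrt{\varepsilon'(1-\varepsilon')}\big)^N$.
\end{lemma}

\begin{proof}
Let $S_j=\alpha'\sum_{k<j}\sigma_{t_k}$. By \eqref{eq:ladder},
$|u_{t_j}-S_j|\le\tau$ at every point. The distribution proportional to
$e^{-S_j}P$ thus has density at most $e^{2\tau}$ with respect to $D_{t_j}$, and
it gives $\{\sigma_{t_j}=-1\}$ probability at most $\varepsilon'$. As in
\citet{FS},
\[
\E e^{-S_{j+1}}\le\big((1-\varepsilon')e^{-\alpha'}+\varepsilon'e^{\alpha'}\big)\E e^{-S_j}
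=2\sqrt{\varepsilon'(1-\varepsilon')}\ \E e^{-S_j}.
\]
Finally, $\err(F_{t_N})\le\E e^{-u_{t_N}}\le e^\tau\E e^{-S_N}$.
\end{proof}

\begin{lemma}[Odd margins]\label{lem:odd}
Let $\xi\in\{\pm1\}^d$ have independent coordinates, each equal to $-1$ with
probability $r\le\frac12$, and let $\zeta$ be independent of $\xi$. A classifier
whose margin satisfies $u(-\xi,\zeta)=-u(\xi,\zeta)$ has error at least
\[
\tfrac12\sum_{x\in\{\pm1\}^d}\min\{P(\xi=x),P(\xi=-x)\}\ \ge\ r^d .
\]
The left side is the error of the majority vote of the coordinates of $\xi$.
\end{lemma}

\begin{proof}
Condition on $\zeta$. Of two antipodal points, either one has negative margin or
both have margin zero. So each antipodal pair contributes at least its smaller
weight, which is at least $r^d$. The majority vote attains this on every pair.
\end{proof}

\begin{lemma}[Move-to-front]\label{lem:mtf}
Suppose every real free solution has at most $M$ terms in $W$. Then
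Algorithm~\ref{alg:mtf} with $d=M+1$ returns an admissible classifier in every
round, for all real steps.
\end{lemma}

\begin{proof}
Under $D_t$ the coordinates are independent, and $\xi_i$ has mean
$\tanh(3\alpha-C_i(t))$. If $C_i(t)\notin W$, the prescribed signed coordinate
therefore has mean at least $\tanh\alpha=\theta$ and is admissible.

We show that the coordinate $i$ at the end of the list has $C_i(t)\notin W$. If
it has never been used, then $C_i(t)=0$. Otherwise let $k$ be the last round in
which it was used. Then $C_i(k),C_i(k+1),\dots,C_i(t)$ is part of a free
solution. Since round $k$ the coordinate has moved back $M$ places, at most one
per round. It moves back only when the search passes over it, that is, when its
coefficient is in $W$. So this free solution has already visited $W$ on $M$
occasions before time $t$, and it cannot do so at time $t$.
\end{proof}

\begin{lemma}[Counting visits]\label{lem:visits}
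(i) If both roots are real and different from $\pm1$, the number of terms of a
real free solution that lie in $W$ is bounded in terms of $(\beta,\gamma)$.
(ii) For $\beta=\gamma=1$ it is at most four.
\end{lemma}

\begin{proof}
(i) Put $a=\lambda^2$ and $b=\mu^2$. The terms of either parity form a sequence
with $y_{j+2}=(a+b)y_{j+1}-ab\,y_j$. Its differences $\delta_j=y_{j+1}-y_j$
satisfy $\delta_{j+1}-a\delta_j=b^j(\delta_1-a\delta_0)$. If the right side is
nonnegative for all $j$, then $\delta_j\ge0$ implies $\delta_{j+1}\ge0$.
Otherwise it is nonpositive for all $j$, and the same holds with signs reversed.
So $(y_j)$ consists of at most two monotone runs, and the visits to $W$ within a
run are consecutive.

Consider $L\ge3$ consecutive visits in one run. At each of the $L-2$ interior
indices,
\[
(1-a)(1-b)\,y_j=ab\,\delta_{j-1}-\delta_j .
\]
Here $y_j>2\alpha$, while the absolute differences between these visits sum to
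less than $2\alpha$. Summing absolute values gives
$(L-2)\,|(1-a)(1-b)|\le1+ab$. There are at most four runs in total, which proves
(i).

(ii) Let $x_j\in W$. If $x_{j+1}\ge x_j$, all terms from $x_{j+2}$ on are at
least $2x_j>4\alpha$, so at most one visit comes after $j$. Hence there are at
most two visits of this kind.

If $x_{j+1}<x_j$, run the recursion backward. We find $x_{j-1}<0$,
$x_{j-2}>x_j$, $x_{j-3}<-x_j$ and $x_{j-4}>2x_j$. Further back, the signs
alternate and the absolute values increase. So at most one visit comes before
$j$, and there are at most two visits of this kind as well.
\end{proof}

\begin{lemma}[Noisy families]\label{lem:fam}
The following hold for Algorithm~\ref{alg:fam}, for any impulse response $g$ and
all real steps.
\begin{enumerate}
\item[(i)] Every $\sigma_t$ changes sign when all seeds are negated. The margins
of different families are independent, and
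$\E e^{-U(t)}\ge p\,\E e^{|U(t)|}\ge p$.
\item[(ii)] $D_t(\sigma_t=-1)\le5p<\varepsilon$.
\item[(iii)] If a family is blocked at time $t$, then $1<\|U(t)\|\le\Lambda$,
and for every $k<t$,
\[
\sum_{j\in I,\ k\le j<t}|c_j(t)|\le\Lambda(t-k),\qquad
\|U^k(t)\|\le3\Lambda(t-k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed step sequence, the assignment of rounds to families does not depend
on the sample point.

(i) By induction, a classifier of a family is its seed $\xi$ times a function of
the noise bits of that family's rounds so far. This gives the first two
statements. It also shows that $U(t)=\xi V$ with $V$ independent of $\xi$. Given
$V$, we have $U(t)=-|V|$ with probability at least $p$, which gives the
inequality.

(ii) The bit $\zeta_t$ keeps its law under $D_t$, and $D_t$ factorizes over the
families. With $U=U(t)$ for the family used in round $t$,
\[
D_t(\sigma_t=-1)\le p+\frac{\E[e^{-U}\mathbf1\{\psi_t=-1\}]}{\E e^{-U}} .
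\]
For a small family, the numerator is at most $p\,\E e^{|U|}\le2p$ and the
denominator is at least $1/\E e^{U}\ge\frac12$. For a large family,
$\psi_t=-1$ implies $U\ge0$, so the numerator is at most $1$. The denominator is
then at least $1/p$ by (i).

(iii) The bound $\|U(t)\|>1$ restates $\E e^{|U(t)|}>2$. By Jensen's inequality,
$\E e^{|U(t)|/\Lambda}\le p^{-2/\Lambda}=e^{2/3}<2$, so $\|U(t)\|\le\Lambda$.

Condition on the seed and on the noise bits before round $k$. This fixes
$U^k(t)$. Each later $\sigma_j$ takes either value with conditional probability
at least $p$, given the seed and all earlier noise bits. So with probability at
least $p^{t-k}$, all nonzero terms $c_j(t)\sigma_j$ with $j\in I\cap[k,t)$ have
the sign of $U^k(t)$, taken to be positive if $U^k(t)=0$. Writing $S$ for the
sum in the statement, we obtain
\[
p^{t-k}e^{S}\le\E e^{|U(t)|}<p^{-2}.
\]
Thus $S\le(t-k+2)\log(1/p)\le\Lambda(t-k)$, and
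$\|U^k(t)\|\le\|U(t)\|+2S\le3\Lambda(t-k)$.
\end{proof}

\end{document}
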